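\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cory}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\QED}{\hfill\rule{6pt}{6pt}\medskip}
\newcommand{\proofof}[1]{\noindent{\bf Proof#1:}\ }
\newcommand{\remark}{\noindent{\bf Remark:}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Stability of Large Flocks: Finite Range Interactions\\ and Distinct Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flock of $N+1$ agents on the line is led from one of its ends. Each follower accelerates according to a weighted average of the relative positions and velocities of the agents at most $r$ places away. The weights are non-negative, are the same for positions and velocities, and connect consecutive agents uniformly in both directions. Otherwise they are arbitrary. We show that sufficiently strong damping, independent of $N$, makes all these flocks asymptotically stable. With such damping, and with the worse of the two ends as leader, the amplification of the leader's perturbations has \emph{exact order} $(\sum_k 1/\pi_k)^{1/2}$, where $\pi$ is the stationary distribution of the weight matrix. So the gains can be chosen to give subexponential amplification from both ends if and only if no $\pi_k$ is exponentially small. For identical or periodically arranged agents and one given leader, they can be so chosen if and only if the weights have \emph{zero drift}, and sufficient damping then gives linear growth. This extends Veerman's theorem on identical agents with nearest neighbor interaction.
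\end{abstract}

\section{Introduction}

When the leader of a long line of cars changes its velocity, the disturbance travels down the line and may become very large before it decays. Veerman \cite{V} studied this for identical agents that give weight $1-\rho$ to the neighbor in front and $\rho$ to the neighbor behind. His main theorem says that the flock is asymptotically stable, with subexponential response both to oscillations and to a kick, precisely when the two feedback gains are negative and $\rho=\frac12$. The symmetric case rests on \cite{VST}, and the asymmetric case was pursued in \cite{VT,TVS}. In \cite{V}, interactions with more neighbors are named as the desirable setting, but are judged too hard to analyze.

Here we treat any finite number of neighbors, and we let each agent have its own weights. As in \cite{V}, the weights are non-negative and apply to both positions and velocities. We also require that consecutive agents be uniformly connected (Definition \ref{def:class}). We find that the size of the transients is governed by the stationary distribution $\pi$ of the weight matrix, through the single number $S=(\sum_k1/\pi_k)^{1/2}$. For identical or periodically arranged agents, the condition $\rho=\frac12$ becomes the vanishing of a drift, and no symmetry is needed. This condition does not depend on the rules adopted near the ends.

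Several extensions of \cite{V} are known. Herman, Martinec, Hur\'ak and \v{S}ebek \cite{HMHS} allow distinct nearest neighbor weights and general vehicle dynamics. They prove exponential growth of the frequency response when the reduced Laplacian has a uniform spectral gap and the open loop has two integrators. For related obstructions see \cite{SPH,MB}. Cantos and Veerman \cite{CV} allow different weights for positions and velocities. Their approach was extended to next nearest neighbors in \cite{HCCV} and to distinct agents in \cite{BV,LV}. The works \cite{HCCV,BV} are the closest to ours. They arrive at necessary conditions of zero drift type, but these depend on conjectures that compare the flock with one on a circle, and \cite{BV} leaves necessary and sufficient conditions open. Their models allow two different Laplacians and weights of both signs, which ours does not. Within our class we prove both necessity and sufficiency, for every range and period. Our formula for the growth needs no periodicity.

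The main difficulty is that beyond nearest neighbors the Laplacian need not be similar to a symmetric matrix. Complex eigenvalues near $0$ can destabilize large flocks whatever the gains, as happens on directed rings \cite{TBS}. We show that on the line the Laplacian is symmetric up to an error of higher order. This confines its eigenvalues to a cusp, and it also provides a Lyapunov function. The comparison with a nearest neighbor chain is in the spirit of the theory of random walks on a strip \cite{BG}.

Section \ref{sec:model} describes the flocks and Section \ref{sec:stab} states the results. Sections \ref{sec:asym}, \ref{sec:harm} and \ref{sec:imp} deal with the three kinds of stability, and Section \ref{sec:proof} combines them. Some facts about Markov chains are proved in the Appendix.

\bigskip
\noindent{\bf Notational Conventions:} The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the parameters $r$, $\epsilon$, $f$, $g$ introduced below, but not on $N$ or on the weights. In Section \ref{sec:asym} and Lemma \ref{lem:basic} they depend only on $r$ and $\epsilon$. For periodic families they may also depend on the periodic rule and on the number of exceptional rows. We write $X\asymp Y$ for $cY\le X\le CY$.

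\section{The Model}\label{sec:model}

The agents are labeled $0,\dots,N$, and agent $j$ gives weight $q_{jk}\ge0$ to agent $k$.

\begin{defn}\label{def:class}
Let $r\ge1$ be an integer and $\epsilon\in(0,1)$. A stochastic matrix $Q=(q_{jk})_{j,k=0}^N$ belongs to $\F(r,\epsilon)$ if:\\
i) $q_{jk}=0$ whenever $|j-k|>r$;\\
ii) whenever $|j-k|=1$, there is a path $j=i_0,i_1,\dots,i_l=k$ with $l\le r$ whose weight $q_{i_0i_1}\cdots q_{i_{l-1}i_l}$ is at least $\epsilon$.
\end{defn}

Condition ii) holds, for instance, if every agent gives weight at least $\epsilon$ to each adjacent agent. Diagonal entries are allowed, and amount to giving the agents different masses.

Put $L\equiv I-Q$, and let $z_k$ be the position of agent $k$ minus its desired offset in the formation. The orbit $z_0(t)$ of the leader is prescribed. With real gains $f$ and $g$, the followers obey
\begin{equation}\label{eq:model}
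\ddot z_k=f\,(Lz)_k+g\,(L\dot z)_k,\qquad k=1,\dots,N .
\end{equation}
Row $0$ of $Q$ does not occur here. It is the rule that agent $0$ obeys when agent $N$ leads. That case is obtained by reversing the labels, which preserves $\F(r,\epsilon)$. Unless stated otherwise, agent $0$ leads. Deleting row and column $0$ from $L$ gives the reduced Laplacian $P$.

The matrix $Q$ is irreducible, so there is a unique probability vector $\pi$ with $\pi Q=\pi$. We call $Q$ \emph{reversible} if $\pi_jq_{jk}=\pi_kq_{kj}$ for all $j$ and $k$. This is automatic when $r=1$. Define
\begin{equation}\label{eq:SU}
S^2\equiv\sum_{k=0}^N\frac1{\pi_k}\qquad\text{and}\qquad
U^2\equiv\max_{1\le m\le N}\Big(\sum_{j=0}^m\frac1{\pi_j}\Big)\Big(\sum_{k=m}^N\pi_k\Big).
\end{equation}
By Cauchy--Schwarz, $S\ge N+1$. The quantity $U$ is the one familiar from weighted Hardy inequalities \cite{Mu}. Unlike $S$, it depends on which end leads.

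A \emph{family} is a sequence $Q_N$ of matrices of size $N+1$ in one class $\F(r,\epsilon)$. We suppress the dependence of $\pi$, $S$ and $U$ on $N$.

\begin{defn}\label{def:periodic}
A `periodic rule' is an irreducible stochastic matrix $(\rho_{jk})_{j,k\in\Z}$ of range at most $r$, with $\rho_{j+n,k+n}=\rho_{jk}$ for some period $n\ge 1$. If $\ell$ is the stationary distribution of the rule modulo $n$, its `drift' is
\[
d\equiv\sum_{j=1}^n\ell_j\sum_{k\in\Z}(k-j)\rho_{jk}.
\]
A family is `periodic' if all but a bounded number of the rows of $Q_N$ agree with those of one periodic rule.
\end{defn}

The exceptional rows include the boundary conditions, and they may vary with $N$. Identical agents have $n=1$, $\rho_{jk}=\rho_{k-j}$ and $d=\sum_j j\rho_j$. The flock of \cite{V} with $0<\rho<1$ is the case $r=n=1$, $q_{01}=q_{N,N-1}=1$, and it has $d=2\rho-1$.

\section{Stability of Flocks}\label{sec:stab}

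We use the three criteria of \cite{V}. A flock is \emph{asymptotically stable} if all solutions of Equation (\ref{eq:model}) with $z_0\equiv0$ tend to zero. In that case the forcing $z_0=e^{\nu t}$ with $\re\nu\ge0$ admits a unique solution of the form $z_k=a_k(\nu)e^{\nu t}$. We put
\[
A_N\equiv\sup_{\omega\in\R}|a_N(i\omega)| .
\]
Next let $z_0(t)=t$ for $t\ge0$, with $z_k(0)=\dot z_k(0)=0$ for $k\ge1$, and put
\[
Z_N^{(i)}\equiv\sup_{t>0}\Big|\frac{d^i}{dt^i}\big(z_N(t)-z_0(t)\big)\Big|,\qquad i=0,1,2 .
\]

\begin{defn}
Suppose a family is asymptotically stable for all large $N$. It is `harmonically stable' if $\limsup A_N^{1/N}\le1$, and `impulse stable' if $\limsup (Z_N^{(i)})^{1/N}\le1$ for $i=0,1,2$. It is `stable' if it meets all three criteria.
\end{defn}

Our first result concerns a single flock.

\begin{theo}\label{theo:growth}
There is a constant $K=K(r,\epsilon)$ such that the following holds for all $N$, all $Q\in\F(r,\epsilon)$, and all $f,g<0$ with $g^2>K|f|$.\\
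i) The flock is asymptotically stable, whichever end leads.\\
ii) $A_N\le CS$ and $Z_N^{(i)}\le CS$ for $i=0,1,2$, whichever end leads.\\
iii) If $U\ge\delta S$ with $\delta>0$, then $A_N\ge c_\delta S$ and $Z_N^{(0)}\ge c_\delta S$, where $c_\delta>0$ also depends on $\delta$. For at least one of the two ends as leader, $U\ge S/2$.\\
For reversible $Q$, one may replace $K$ by $0$.
\end{theo}

Thus for the worse leader $A_N\asymp Z_N^{(0)}\asymp S$, and this is never smaller than linear in $N$. If $Q$ is doubly stochastic, then $S=N+1$ and $U\ge S/2$. The growth is then linear, however disordered and asymmetric the weights are. Higher powers of $N$ also occur. Take $r=1$ and $\alpha>1$, and let each interior agent $k$ give weight $\frac12\pm\frac{\alpha}{4(k+\alpha)}$ to agent $k\pm1$. Then $\pi_k$ is comparable to $(k+1)^\alpha N^{-1-\alpha}$, and $S$, $U$, $A_N$ and $Z_N^{(0)}$ all have order $N^{(1+\alpha)/2}$.

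For a periodic family, Lemma \ref{lem:periodic} gives $\pi_k\asymp\mu^k\pi_0$. Here $\mu>0$ depends only on the rule, and $\mu-1$ has the sign of $d$. For identical agents with $d\ne0$, $\mu$ is the positive root other than $1$ of $\sum_j\rho_j\mu^{-j}=1$.

\begin{theo}\label{theo:periodic}
Consider a periodic family led by agent $0$, with gains as in Theorem \ref{theo:growth}.\\
i) If $d=0$, then $A_N\asymp Z_N^{(0)}\asymp N$.\\
ii) If $d>0$, then $A_N\asymp Z_N^{(0)}\asymp\mu^{N/2}$.\\
iii) If $d<0$, then for large $N$ both $A_N$ and $Z_N^{(0)}$ lie between $e^{cN}$ and $C\mu^{-N/2}$.\\
The lower bounds hold for all gains that make the flock asymptotically stable.
\end{theo}

These estimates lead to our main result.

\begin{theo}\label{theo:main}
Let $Q_N$ be a family in $\F(r,\epsilon)$.\\
i) There are gains that make the family stable for both choices of the leader if and only if
\[
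\lim_{N\to\infty}\Big(\min_k\pi_k\Big)^{1/N}=1 .
\]
ii) If the family is periodic, there are gains that make it stable with agent $0$ as leader if and only if $d=0$.\\
iii) Suppose the condition in i) or ii) is met. Then there is $K_*\in[0,K]$ such that the corresponding stability holds if $f,g<0$ and $g^2>K_*|f|$, and fails if $f\ge0$, $g\ge0$, or $g^2<K_*|f|$. If all $Q_N$ are reversible, then $K_*=0$.
\end{theo}

For $r=n=1$ this gives the main theorem of \cite{V} for $0<\rho<1$. The remarks in Section \ref{sec:proof} show that $K_*$ can be positive when $r=2$, and that condition ii) of Definition \ref{def:class} cannot be replaced by irreducibility. We do not compute $K_*$ for non-reversible families, nor decide the case $g^2=K_*|f|$. If a family is not periodic and only agent $0$ may lead, the condition in i) remains sufficient, but we do not claim that it is necessary.

\section{Asymptotic Stability}\label{sec:asym}

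The flock is asymptotically stable if and only if, for each eigenvalue $\lambda$ of $P$, both roots of $\nu^2-\lambda g\nu-\lambda f=0$ have negative real part. The matrix $I-P$ is non-negative with spectral radius less than $1$. So $G\equiv P^{-1}$ exists and is non-negative, and by Perron--Frobenius $P$ has a positive eigenvalue. Hence $f,g<0$ is necessary.

From here on we rescale time so that
\[
f=-1\qquad\text{and}\qquad g=-b,\quad b>0 .
\]
In the original units $b^2=g^2/|f|$. The rescaling leaves $A_N$ unchanged and multiplies $Z_N^{(i)}$ by a constant.

With $\xi=1/\nu$ and $w=1/\lambda$, the equation for $\nu$ reads $(\xi+b/2)^2=b^2/4-w$. Both roots have negative real part if and only if $|b^2/4-w|<b^2/4+\re w$. This gives the known criterion (see \cite{YCC}):
\begin{equation}\label{eq:parabola}
\text{asymptotic stability}\iff \operatorname{spec}G\subset\Pi_b\equiv\{w:(\im w)^2<b^2\re w\}.
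\end{equation}

On $\mathbb{C}^N$ we use the inner product $\ip uv\equiv\sum_{k=1}^N\pi_ku_k\bar v_k$ and its norm $\|\cdot\|$. The vector $\one\in\mathbb{C}^N$ has all entries $1$, so that $\|\one\|\le1$. For $u\in\mathbb{C}^{N+1}$ and $1\le k\le N$, define the gradient, the flux and the energy by
\[
\nabla_ku\equiv u_k-u_{k-1},\qquad J_k(u)\equiv\sum_{j=k}^N\pi_j(Lu)_j,\qquad
E(u)\equiv\frac12\sum_{i,j=0}^N\pi_iq_{ij}|u_i-u_j|^2 .
\]
We apply these to $u\in\mathbb{C}^N$ by setting $u_0=0$. Since $\pi L=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{j=0}^N\pi_j(Lu)_j\bar v_j=\sum_{k=1}^NJ_k(u)\overline{\nabla_kv} .
\end{equation}
For $v=u$, the real part of the left side is $E(u)$. In particular $E(u)=\re\ip{Pu}u$ on $\mathbb{C}^N$.

When $r=1$, the gradient is a multiple of the flux (Ohm's law). The next result says that for general $r$ this remains true up to an error controlled by $Lu$.

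\begin{prop}\label{prop:ohm}
There are real numbers $R_k$ with $|R_k|\le C/\pi_k$ such that for all $u\in\mathbb{C}^{N+1}$:
\begin{align}
\sum_{k=1}^N\frac{|J_k(u)|^2}{\pi_k}&\le CE(u),\label{eq:flux}\\
\sum_{k=1}^N\pi_k\,|\nabla_ku-R_kJ_k(u)|^2&\le C\sum_{j=1}^N\pi_j|(Lu)_j|^2.\label{eq:ohm}
\end{align}
\end{prop}

\proofof{}
Let $\chi^m$ be the indicator of $\{m,\dots,N\}$. Then $u$ differs from $\sum_m(\nabla_mu)\chi^m$ by a constant, so
\[
J_k(u)=\sum_{m=1}^ND_{km}\nabla_mu,\qquad\text{where}\quad D_{km}\equiv J_k(\chi^m).
\]
The vector $L\chi^m$ is bounded by $1$, is supported in $[m-r,m+r-1]$, and has $\pi$-mean zero. So $D_{km}=0$ for $|k-m|\ge r$. By Lemma \ref{lem:basic} i), the matrix $\Gamma$ with entries $\Gamma_{km}\equiv D_{km}/\sqrt{\pi_k\pi_m}$ has bounded entries. It is banded, so its Euclidean operator norm is bounded. Together with Lemma \ref{lem:basic} ii), this proves (\ref{eq:flux}).

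Equation (\ref{eq:parts}) and Lemma \ref{lem:basic} ii) also give $\re x^*\Gamma x\ge c|x|^2$ in the Euclidean norm. We use the argument of Combes and Thomas \cite{CT}. For $|\alpha|\le1$, the matrix with entries $e^{\alpha(k-m)}\Gamma_{km}$ differs from $\Gamma$ by at most $C|\alpha|$ in norm. For $|\alpha|\le\alpha_0(r,\epsilon)$ it is therefore still coercive, and its inverse has norm at most $C$. That inverse has entries $e^{\alpha(k-m)}(\Gamma^{-1})_{km}$. Taking $\alpha=\pm\alpha_0$, we see that $H\equiv D^{-1}$ satisfies
\begin{equation}\label{eq:decay}
|H_{km}|\le \frac{Ce^{-\alpha_0|k-m|}}{\sqrt{\pi_k\pi_m}} .
\end{equation}

Fix $k$ and put $\phi(j)\equiv\sum_{m=1}^jH_{km}$, so that $\phi(0)=0$. Then for all $u$,
\begin{equation}\label{eq:dipole}
\nabla_ku=\sum_{m=1}^NH_{km}J_m(u)=\sum_{j=1}^N\pi_j\phi(j)(Lu)_j .
\end{equation}
Let $u$ be the $i$-th coordinate vector, where $i\in\{0,\dots,N\}$ and $i\neq k-1,k$. We obtain
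\[
\phi(i)=\sum_{j=0}^N q^*_{ij}\phi(j),\qquad\text{where}\quad q^*_{ij}\equiv\pi_jq_{ji}/\pi_i .
\]
So, except at $k-1$ and $k$, $\phi$ is harmonic for the time-reversed Markov chain $q^*$. This chain is irreducible and has range $r$.

If $j\ge k$, start the chain at $N$ and stop it when it enters $\{0,\dots,j\}$. This shows that $\phi(N)$ is an average of values $\phi(i)$ with $j-r<i\le j$. If $j<k$, start it at $0$ and stop it when it enters $\{j,\dots,N\}$. This shows that $\phi(0)=0$ is an average of values $\phi(i)$ with $j\le i<j+r$. Now define
\[
R_k\equiv\phi(N),\qquad \eta_{kj}\equiv\begin{cases}\phi(j)-R_k&\text{if } j\ge k,\\ \phi(j)&\text{if } j<k.\end{cases}
\]
In both cases, (\ref{eq:decay}) and Lemma \ref{lem:basic} i) give
\[
|\eta_{kj}|\le\sum_{m:\,|m-j|<r}|H_{km}|\le\frac{Ce^{-\alpha_0|k-j|}}{\sqrt{\pi_k\pi_j}} .
\]
Since $R_k=H_{kk}+\eta_{k,k-1}-\eta_{kk}$, we have $|R_k|\le C/\pi_k$. Finally, by (\ref{eq:dipole}),
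\[
\sqrt{\pi_k}\,\big(\nabla_ku-R_kJ_k(u)\big)=\sum_{j=1}^N\big(\sqrt{\pi_k\pi_j}\,\eta_{kj}\big)\sqrt{\pi_j}\,(Lu)_j .
\]
The kernel in parentheses has absolute row and column sums at most $C$. Schur's test gives (\ref{eq:ohm}). \QED

\begin{cory}\label{cor:sym}
There are a constant $\beta=\beta(r,\epsilon)$ and a Hermitian form $B$ on $\mathbb{C}^N$, with real coefficients, such that $\Delta(u,v)\equiv\ip{Pu}v-B(u,v)$ satisfies
\begin{equation}\label{eq:Delta}
|\Delta(u,v)|\le\beta\sqrt{E(u)}\;\|Pv\| .
\end{equation}
In particular,
\begin{equation}\label{eq:im}
|\im\ip{Pu}u|\le\beta\sqrt{E(u)}\;\|Pu\| .
\end{equation}
For reversible $Q$, one may take $\beta=0$.
\end{cory}

\proofof{}
Let $B(u,v)=\sum_kR_kJ_k(u)\overline{J_k(v)}$. By (\ref{eq:parts}),
\[
\Delta(u,v)=\sum_kJ_k(u)\,\overline{\big(\nabla_kv-R_kJ_k(v)\big)} .
\]
Apply Cauchy--Schwarz, (\ref{eq:flux}) and (\ref{eq:ohm}). If $Q$ is reversible, take $B(u,v)=\ip{Pu}v$ instead. \QED

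\begin{theo}\label{theo:cusp}
Every eigenvalue $\lambda$ of $P$ satisfies
\[
\re\lambda>0\qquad\text{and}\qquad|\im\lambda|\le\beta\,|\lambda|\sqrt{\re\lambda} .
\]
The flock is asymptotically stable if $b>\beta$.
\end{theo}

\proofof{}
For a unit eigenvector $u$ we have $\re\lambda=E(u)>0$ and $\|Pu\|=|\lambda|$, so the inequality is (\ref{eq:im}). It says that $w=1/\lambda$ satisfies $(\im w)^2\le\beta^2\re w$. Now use (\ref{eq:parabola}). \QED

\section{Harmonic Stability}\label{sec:harm}

Throughout this section and the next, the flock is assumed to be asymptotically stable. For $\nu\neq0$ with $\re\nu\ge0$, put
\[
\lambda\equiv\frac{-\nu^2}{1+b\nu},\qquad w\equiv\frac1\lambda,\qquad\gamma\equiv1-\lambda .
\]
The frequency response is determined by $a_0=1$ and $(La)_k=\lambda a_k$ for $k\ge1$. For the vector $a=(a_1,\dots,a_N)$ this means
\begin{equation}\label{eq:response}
P(a-\one)=\lambda a,\qquad\text{or equivalently}\qquad(w-G)a=w\one .
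\end{equation}
The function $a_N$ is bounded and analytic on $\re\nu\geq0$, and $a_N(0)=1$. So $A_N\ge1$, and $|a_N|\le A_N$ on that half plane.

Let $\tau$ be the number of steps that the Markov chain $Q$, started at $N$, needs to reach $0$. Then $\tau\ge N/r$. Since $a_k=\gamma^{-1}(Qa)_k$ for $k\ge1$,
\begin{equation}\label{eq:tau}
a_N(\nu)=\mathbb{E}\,\gamma^{-\tau}\qquad\text{whenever } |\gamma|\ge1 .
\end{equation}
Fix $\Omega=\Omega(b)\ge1$ such that $|\gamma|\ge2$ whenever $\re\nu\ge0$ and $|\nu|\ge\Omega$.

\begin{prop}\label{prop:Aupper}
If $b>\beta$, then $|a_k(i\omega)|\le CS$ for all $k$ and all real $\omega$.
\end{prop}

\proofof{}
Let $\omega\ne0$ and $s=1/\omega$, so that $w=s^2+ibs$. Put $u=a-\one$ and $h=Pu$. Then $u+\one=wh$, and in particular $h\ne0$. Take the inner product with $h$:
\[
\ip u{Pu}+\ip\one h=(s^2+ibs)\|h\|^2 .
\]
Write $X=|s|\,\|h\|$ and $Y=\sqrt{E(u)}$. The imaginary part and (\ref{eq:im}) give $bX\le\beta Y+1$. The real part and Lemma \ref{lem:basic} ii) give $Y^2\le X^2+\sqrt2\,Y$, and hence $Y\le X+\sqrt2$. Therefore $(b-\beta)Y\le1+\sqrt2\,b$. By Lemma \ref{lem:basic} iii), $\|u\|_\infty\le CS$. \QED

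For the lower bounds, $b>0$ is arbitrary. The first bound comes from a resonance of the slowest mode.

\begin{prop}\label{prop:resonance}
Suppose $U\ge\delta S$. There are positive constants $c_\delta$ and $S_\delta$ with the following property. If $S\ge S_\delta$ and $0\le x\le c_\delta S$, there is a $\nu$ with $\re(1/\nu)=x$ and
\[
|a_N(\nu)|\ge\frac{c_\delta S}{1+x}.
\]
In particular, with a smaller constant, $A_N\ge c_\delta S$ for all values of $S$.
\end{prop}

\proofof{}
Let $G_s=\frac12(G+G^*)$, where the adjoint refers to $\ip\cdot\cdot$. Then $\ip{G_sh}h=E(Gh)\ge0$. The entries of $G_s$ are non-negative, so its largest eigenvalue $\Lambda$ has a non-negative unit eigenvector $\psi$. We need three estimates.

First, let $h=\chi^m$ with $m\ge1$. Then $J_k(Gh)=\|h\|^2=\sum_{j\ge m}\pi_j$ for $1\le k\le m$. By (\ref{eq:flux}),
\[
\Lambda\|h\|^2\ge E(Gh)\ge c\|h\|^4\sum_{k=1}^m\frac1{\pi_k} .
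\]
Since $\pi_0\ge\epsilon\pi_1$, it follows that $\Lambda\ge cU^2\ge c\delta^2S^2$.

Second, (\ref{eq:im}) with $u=Gh$ gives $|\im\ip{Gh}h|\le\beta\sqrt\Lambda\,\|h\|^2$. As $G-G_s$ is skew-adjoint, $\|G-G_s\|\le\beta\sqrt\Lambda$.

Third, by Lemma \ref{lem:basic} iii),
\[
\Lambda=\ip{G\psi}\psi\le\|G\psi\|_\infty\ip\one\psi\le CS\sqrt\Lambda\,\ip\one\psi .
\]
So $\ip\one\psi\ge c\sqrt\Lambda/S$.

Now let $0\le x\le\sqrt\Lambda$, and choose $\nu$ with $1/\nu=\xi\equiv x+i\sqrt\Lambda$. Then $w=-\xi(\xi+b)$, so
\[
|w|\ge\Lambda\qquad\text{and}\qquad|w-\Lambda|\le(3x+2b)\sqrt\Lambda .
\]
The inner product of (\ref{eq:response}) with $\psi$ gives
\[
|w|\,\ip\one\psi\le\big(|w-\Lambda|+\|G-G_s\|\big)\|a\|\le C(1+x)\sqrt\Lambda\,\|a\| .
\]
Writing $a^*=\max_{k\ge1}|a_k|$, we conclude that
\begin{equation}\label{eq:astar}
a^*\ge\|a\|\ge\frac{c\Lambda}{(1+x)S}\ge\frac{c\delta^2S}{1+x} .
\end{equation}

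It remains to compare $a^*$ with $|a_N|$. Apply Proposition \ref{prop:ohm} to $(a_0,\dots,a_N)$, and write $\nabla_ma=R_mJ_m(a)+\varepsilon_m$. Cauchy--Schwarz and (\ref{eq:ohm}) give $\sum_m|\varepsilon_m|\le CS|\lambda|a^*$. Moreover $\sum_m|R_m|\le CS^2$ and $J_m(a)=\lambda\sum_{j\ge m}\pi_ja_j$. Summing over $m>k$ yields
\[
|a_k|\le|a_N|+CS|\lambda|a^*+CS^2|\lambda|\sum_{j>k}\pi_j|a_j|,\qquad 1\le k\le N .
\]
By the discrete Gronwall inequality, applied from $k=N$ downwards,
\[
a^*\le\big(|a_N|+CS|\lambda|a^*\big)\,e^{CS^2|\lambda|}.
\]
Here $S^2|\lambda|\le S^2/\Lambda\le C/\delta^2$. For $S\ge S_\delta$, the coefficient of $a^*$ on the right is at most $\frac12$, and so $a^*\le2e^{C/\delta^2}|a_N|$. With (\ref{eq:astar}) this proves the first claim. For the last claim, take $x=0$ if $S\ge S_\delta$, and use $A_N\ge1$ otherwise. \QED

The second bound applies when the chain reaches the leader quickly. It is a waterbed argument of the type used in \cite{SPH,MB}.

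\begin{prop}\label{prop:ballistic}
Suppose $T\equiv\mathbb{E}\,\tau\le N^2$. Let $M\ge1$ be an upper bound for $|a_N|$ on the segment $\re\nu=1/N$, $|\im\nu|\le\Omega$. Then
\[
\log M\ge cN^2/T-2 .
\]
In particular, this holds for $M=A_N$.
\end{prop}

\proofof{}
On the rest of the line $\re\nu=1/N$, Equation (\ref{eq:tau}) gives $|a_N|\le2^{-N/r}$. For $0<x\le1$, that part of the line has harmonic measure $\frac2\pi\arctan(x/\Omega)\ge x/(2\Omega)$ as seen from the point $1/N+x$. Since $\log|a_N|$ is subharmonic and bounded above,
\[
\log a_N(1/N+x)\le\log M-c_1xN,\qquad\text{where}\quad c_1=\frac{\log2}{2r\Omega}.
\]
For real $\nu>0$ we have $1\le\gamma\le1+\nu^2$. So (\ref{eq:tau}) and Jensen's inequality give
\[
\log a_N(1/N+x)\ge-T(1/N+x)^2\ge-2-2Tx^2 .
\]
Choose $x=c_1N/(4T)$, which is at most $1$ because $T\ge N/r$. We get $\log M\ge c_1^2N^2/(8T)-2$. \QED

\section{Impulse Stability}\label{sec:imp}

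Let $z_0(t)=t$ and $y_k=z_k-z_0$. For $t>0$ the vector $y\in\R^N$ satisfies
\[
\ddot y=-P(y+b\dot y),\qquad y(0)=0,\quad\dot y(0)=-\one .
\]
The Laplace transform of $y_N$ is $(a_N(\nu)-1)/\nu^2$, and that of $\ddot y_N$ is $a_N(\nu)$.

\begin{prop}\label{prop:Zupper}
If $b>\beta$, then $|y_k|$, $|\dot y_k|$ and $|\ddot y_k|$ are at most $CS$ for all $k$ and all $t>0$.
\end{prop}

\proofof{}
Put $v=\dot y$ and $p=y+bv$. Then $\dot v=-Pp$ and $\dot p=v-bPp$. We have $E(p)+\Delta(p,p)=2\ip{Pp}p-B(p,p)$, and $B$ is symmetric. Differentiation therefore gives
\begin{align*}
\frac d{dt}\|v\|^2&=-2\ip{Pp}{\dot p}-2b\|Pp\|^2,\\
\frac d{dt}\big(E(p)+\Delta(p,p)\big)&=2\ip{Pp}{\dot p}+2\Delta(\dot p,p),\\
\frac d{dt}\Big(\frac b2\|Pp\|^2-\ip{Pp}v\Big)&=\|Pp\|^2-E(\dot p).
\end{align*}
Add the first two lines and $b$ times the third. The result is the derivative of
\[
W\equiv\Big\|v-\frac b2Pp\Big\|^2+\frac{b^2}4\|Pp\|^2+E(p)+\Delta(p,p).
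\]
By (\ref{eq:Delta}),
\[
\dot W=-b\|Pp\|^2-bE(\dot p)+2\Delta(\dot p,p)\le-(b-\beta)\big(\|Pp\|^2+E(\dot p)\big)\le0 .
\]
Also by (\ref{eq:Delta}), $|\Delta(p,p)|\le\frac\beta b\big(E(p)+\frac{b^2}4\|Pp\|^2\big)$, so that $W\ge(1-\beta/b)E(p)$.

At $t=0$ we have $v=-\one$ and $p=-b\one$. Since $\|\one\|$, $\|P\one\|$ and $E(\one)$ are at most $1$, $W(0)\le C$. Thus $E(p)\le C$ at all times, and $\|p\|_\infty\le CS$ by Lemma \ref{lem:basic} iii). Solving $y+b\dot y=p$ with $y(0)=0$ gives the same bound for $y$. The remaining bounds follow from $\dot y=(p-y)/b$ and $\ddot y=-Pp$. \QED

\begin{prop}\label{prop:Zlower}
Let $b>0$ be arbitrary.\\
i) If $U\ge\delta S$, then $Z_N^{(0)}\ge c_\delta S$.\\
ii) If $T\le N^2$, then $\log\big(1+CNZ_N^{(0)}\big)\ge cN^2/T-2$.
\end{prop}

\proofof{}
Estimating the Laplace transform of $y_N$ gives
\begin{equation}\label{eq:laplace}
Z_N^{(0)}\ge\re(1/\nu)\,|a_N(\nu)-1|\qquad\text{for }\re\nu>0 .
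\end{equation}
If $S$ is large, take $x=c_\delta S/2-1$ in Proposition \ref{prop:resonance}. Then $|a_N(\nu)|\ge2$, so $Z_N^{(0)}\ge x$. If $S$ is bounded, take $\nu=1$. Then (\ref{eq:tau}) gives $a_N(1)\le1/\gamma(1)$, so $Z_N^{(0)}\ge1/(2+b)$. This proves i), with a smaller $c_\delta$.

By (\ref{eq:laplace}) we may take $M=1+(1+\Omega^2)NZ_N^{(0)}$ in Proposition \ref{prop:ballistic}, which proves ii). \QED

The last estimate will let us handle gains with $b\le\beta$.

\begin{prop}\label{prop:AtoZ}
Let $b>0$ be arbitrary and $N>r$. Then $Z_N^{(i)}\le CSA_N$ for $i=0,1,2$.
\end{prop}

\proofof{}
By (\ref{eq:response}), $a-\one=\lambda Ga$. On the imaginary axis $|\lambda|\le\omega^2$, and by Lemma \ref{lem:basic} iv) the row sums of $G$ are at most $CS^2$. So $|a_N(i\omega)-1|\le CS^2\omega^2$ for $|\omega|\le c/S$. For other $\omega$ we use $|a_N-1|\le2A_N$. Fourier inversion gives
\[
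Z_N^{(0)}\le\int_\R\frac{|a_N(i\omega)-1|}{\omega^2}\,d\omega\le CSA_N .
\]
Since $\tau\ge2$, Equation (\ref{eq:tau}) gives $|a_N(i\omega)|\le|\gamma|^{-2}\le C/\omega^2$ for $|\omega|\ge\Omega$. So $Z_N^{(2)}\le\int_\R|a_N(i\omega)|\,d\omega\le CA_N$. Finally, Taylor's formula on $[t,t+1]$ gives $Z_N^{(1)}\le2Z_N^{(0)}+\frac12Z_N^{(2)}$. \QED

\section{Proofs of the Main Results}\label{sec:proof}

\proofof{ of Theorem \ref{theo:growth}}
Take $K=\beta^2$. Part i) is Theorem \ref{theo:cusp}, and part ii) follows from Propositions \ref{prop:Aupper} and \ref{prop:Zupper}. The lower bounds in iii) are Propositions \ref{prop:resonance} and \ref{prop:Zlower} i).

For the last claim in iii), note that the term $m=1$ in (\ref{eq:SU}) gives
\[
U^2\ge(\pi_0^{-1}+\pi_1^{-1})(1-\pi_0)\ge\pi_0^{-1}.
\]
So we may allow $m=0$ in the maximum. Let $m$ be a median of $\pi$, and let $U'$ be the value of $U$ for the reversed labels. Then $U^2\ge\frac12\sum_{j\le m}\pi_j^{-1}$ and $U'^2\ge\frac12\sum_{j\ge m}\pi_j^{-1}$. Hence $\max\{U,U'\}\ge S/2$. \QED

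\proofof{ of Theorem \ref{theo:periodic}}
We use Lemma \ref{lem:periodic}. If $d=0$, then $\pi_k\asymp1/N$, and so $S\asymp U\asymp N$. If $d>0$, then $\pi_k\asymp\mu^{k-N}$. Since $\pi_0^{-1}\le U^2\le S^2$, we get $S\asymp U\asymp\mu^{N/2}$. If $d<0$, then $\pi_k\asymp\mu^k$ with $\mu<1$, and so $S\asymp\mu^{-N/2}$. In this last case Lemma \ref{lem:basic} iv) gives
\[
T=(G\one)_N\le C\sum_{1\le i\le j\le N}\mu^{j-i}\le CN .
\]
The upper bounds now follow from Theorem \ref{theo:growth}. The lower bounds follow from Propositions \ref{prop:resonance}, \ref{prop:ballistic} and \ref{prop:Zlower}, which require only asymptotic stability. \QED

\proofof{ of Theorem \ref{theo:main}}
Since $S^2\min_k\pi_k$ lies between $1$ and $N+1$, the condition in i) says that $S^{1/N}\to1$. It is sufficient by Theorem \ref{theo:growth}. Conversely, suppose some gains give stability for both leaders. For each large $N$, one of the two leaders has $U\ge S/2$, and hence $A_N\ge cS$ by Proposition \ref{prop:resonance}. So $S^{1/N}\to1$. Part ii) follows from Theorems \ref{theo:growth} and \ref{theo:periodic}.

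In iii) we have $S^{1/N}\to1$ in both cases. We already know that $f,g<0$ is necessary and that $b>\beta$ is sufficient. It remains to show, for a given leader, that stability at $b$ implies stability at every $b'>b$.

Since $\Pi_b\subset\Pi_{b'}$, asymptotic stability persists by (\ref{eq:parabola}). By (\ref{eq:response}), $a_N$ is a rational function of $w$ that does not depend on $b$. It is finite at infinity, and its poles lie in $\operatorname{spec}G\subset\Pi_b$. The number $A_N$ is the supremum of its modulus on the parabola $\partial\Pi_b=\{s^2+ibs:s\in\R\}$. The parabola $\partial\Pi_{b'}$ lies in the complement of $\Pi_b$. By the maximum principle, $A_N$ at $b'$ is at most $A_N$ at $b$, so harmonic stability persists. Impulse stability at $b'$ then follows from Proposition \ref{prop:AtoZ}. Now let $K_*$ be the infimum of the values of $b^2$ that give stability. \QED

\remark The threshold $K_*$ can be positive. Take identical agents with $\rho_{-1}=\frac23$ and $\rho_2=\frac13$, and move any weight that falls outside the flock to the nearest end. Then $d=0$. Let $\zeta=1-\lambda$ run through the eigenvalues of $I-P$, so that $|\zeta|\le1$. Counting closed paths shows that the averages of $\zeta^2$ and $\zeta^3$ tend to $0$ and $\frac49$. Since $\re\zeta^3\le|\zeta|^2=\re\zeta^2+2(\im\zeta)^2$, some eigenvalue has $(\im\lambda)^2\ge\frac29-o(1)$. But (\ref{eq:parabola}) requires $(\im\lambda)^2<b^2|\lambda|^2\re\lambda\le8b^2$. So $K_*\ge\frac1{36}$.

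\medskip
\remark Irreducibility cannot replace condition ii) of Definition \ref{def:class}. Place the followers on the directed cycle $1,3,5,\dots,6,4,2,1$. Let each give all its weight to the next one, except that agent $1$ gives half of its weight to the leader. Set $q_{01}=1$. The range is $2$, and all non-zero weights are at least $\frac12$. Yet $P$ has the eigenvalue $1-2^{-1/N}e^{2\pi i/N}$, whose real and imaginary parts both have order $1/N$. For any fixed gains, (\ref{eq:parabola}) fails when $N$ is large. This is the ring instability of \cite{TBS}.

\section{Appendix: Technical Results}

\begin{lem}\label{lem:basic}
Let $Q\in\F(r,\epsilon)$ and $u\in\mathbb{C}^{N+1}$.\\
i) $\pi_k\ge\epsilon^{|j-k|}\pi_j$ for all $j$ and $k$.\\
ii) $\sum_{k=0}^N\pi_k|(Lu)_k|^2\le2E(u)$ and $\sum_{k=1}^N\pi_k|\nabla_ku|^2\le CE(u)$.\\
iii) $|u_m-u_0|^2\le CE(u)\sum_{k=1}^m\pi_k^{-1}$. In particular, $\|u\|_\infty\le CS\sqrt{E(u)}$ if $u_0=0$.\\
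iv) $(G\one)_k\le C\sum_{1\le i\le j\le N}\pi_j/\pi_i\le CS^2$ for all $k\ge1$.
\end{lem}

\proofof{}
Stationarity gives $\pi_{i'}\ge\pi_iq_{ii'}$. Applying this along the paths of Definition \ref{def:class} proves i). It also shows that each edge $(i,i')$ of the path from $k$ to $k-1$ has $\pi_iq_{ii'}\ge\epsilon\pi_k$. So
\[
\pi_k|\nabla_ku|^2\le\frac r\epsilon\sum\pi_iq_{ii'}|u_i-u_{i'}|^2 ,
\]
where the sum is over the edges of that path. The path stays within distance $r^2$ of $k$, so each edge is used a bounded number of times as $k$ varies. This proves the second inequality in ii). The first is Jensen's inequality. Part iii) follows from ii) by Cauchy--Schwarz.

The entry $G_{kj}$ is the expected number of visits to $j$, starting from $k$, before the chain reaches $0$. So $G_{kj}\le G_{jj}$. If $u$ is the $j$-th column of $G$, then $u_j=G_{jj}$ and $E(u)=\pi_jG_{jj}$. By iii), $G_{jj}\le C\pi_j\sum_{i=1}^j\pi_i^{-1}$. Summing over $j$ gives iv). \QED

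\begin{lem}\label{lem:row}
If $Q,Q'\in\F(r,\epsilon)$ differ only in row $j$, then for each $k$ the ratios $\pi_k/\pi_j$ and $\pi'_k/\pi'_j$ differ by a factor of at most $\epsilon^{-r}$.
\end{lem}

\proofof{}
Let $k\ne j$. The ratio $\pi_k/\pi_j$ is the expected number of visits to $k$ during an excursion from $j$. For $i\ne j$, let $V_i$ be the expected number of visits to $k$, starting from $i$, before the chain reaches $j$. These numbers are the same for $Q$ and $Q'$. Let $V$ be the largest $V_i$ with $0<|i-j|\le r$. Conditioning on the first step gives $\pi_k/\pi_j\le V$.

Each such $i$ is reached from $j$ by a path of weight at least $\epsilon^r$. After its loops are erased, the path does not return to $j$. So $\pi_k/\pi_j\ge\epsilon^rV$. The same two bounds hold for $Q'$. \QED

\begin{lem}\label{lem:periodic}
For each periodic rule there is $\mu>0$, with $\mu-1$ of the same sign as $d$ (and $\mu=1$ if $d=0$), such that every periodic family with that rule has $\pi_k\asymp\mu^k\pi_0$.
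\end{lem}

\proofof{}
We first construct an invariant measure of the rule that carries no flux. For real $t$, consider the $n\times n$ matrix whose $(j,k)$ entry is
\[
\sum_{k'\equiv k\ (\mathrm{mod}\ n)}\rho_{jk'}\,e^{t(k'-j)} .
\]
Its Perron eigenvalue $\sigma(t)$ is smooth, with $\sigma(0)=1$ and $\sigma'(0)=d$. The rule has paths from $0$ to $n$ and to $-n$, so $\sigma(t)\to\infty$ as $t\to\pm\infty$. If $d\ne0$, there is therefore a $t_*\neq0$, of sign opposite to $d$, with $\sigma(t_*)=1$. If $d=0$, take $t_*=0$. Put $\mu=e^{-t_*}$.

Let $\ell^*$ be a positive left Perron vector at $t_*$, extended periodically. Then $m_k\equiv\ell^*_k\mu^k$ satisfies $\sum_jm_j\rho_{jk}=m_k$. Consequently the flux
\[
\Phi_k\equiv\sum_{i<k\le j}(m_i\rho_{ij}-m_j\rho_{ji})
\]
does not depend on $k$. If $\mu\ne1$, it vanishes because $\Phi_{k+n}=\mu^n\Phi_k$. If $\mu=1$, it vanishes because $\Phi_1+\dots+\Phi_n$ is a multiple of $d=0$.

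Next we turn $m$ into the stationary distribution of a finite flock. Let $\theta(i)$ be the point of $\{0,\dots,N\}$ nearest to $i\in\Z$. Put
\[
F_{jk}\equiv\sum_{\theta(i)=j,\ \theta(i')=k}m_i\rho_{ii'},\qquad\text{except that}\quad F_{00}=F_{NN}\equiv0 .
\]
For each $j$, row $j$ and column $j$ of $F$ have the same sum $\tilde m_j$. This follows from invariance for $0<j<N$, and from $\Phi_1=\Phi_N=0$ at the ends. Moreover $\tilde m_j\asymp\mu^j$. So the stochastic matrix $\tilde Q=(F_{jk}/\tilde m_j)$ has stationary distribution proportional to $\tilde m$.

The rule joins consecutive integers by paths of bounded length. Under $\theta$, each step of such a path either stays put or becomes a step of $\tilde Q$ of weight at least $c$. So $\tilde Q$ lies in a class $\F(r',\epsilon')$ independent of $N$. It differs from $Q_N$ in a bounded number of rows.

Pass from $Q_N$ to $\frac12(Q_N+\tilde Q)$, and from there to $\tilde Q$, changing one row at a time. Each intermediate matrix dominates $\frac12Q_N$ or $\frac12\tilde Q$ entrywise, so all of them lie in one fixed class. A bounded number of applications of Lemma \ref{lem:row} gives $\pi_k/\pi_0\asymp\tilde m_k/\tilde m_0\asymp\mu^k$. \QED

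\end{document}
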